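# Parity Forwarding for Multiple-Relay Networks by Recursive List Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the Razaghi–Yu achievable rate of parity forwarding for multirelay networks. Every message in the message tree is sent with its own delay, and each receiver builds one list per message, working from the leaves upward. A one-line recursion then replaces joint decoding, the enumeration of error patterns, and the counting of message combinations. The proof applies to any message tree whose superposition structure is consistent, meaning that a node which knows a message also knows the messages on which it is superposed. The original decoder relies on this condition, although the original statement omits it. A two-relay example shows that the statement is false without it.

## I. Introduction

In a network with $K$ relays, a source (node $0$) sends a message to a destination (node $K+1$) with the help of nodes $1,\dots,K$. Node $k$ transmits $X_k$ and observes $Y_k$ through a memoryless channel $p(y_1,\dots,y_{K+1}\mid x_0,\dots,x_K)$. Each relay input may depend on that relay's past observations.

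The single-relay channel is due to van der Meulen [1], and the decode-and-forward (DF) strategy to Cover and El Gamal [2]. Xie and Kumar [3] extended DF to several relays, all of which decode the source message. In the parity forwarding protocol of Razaghi and Yu [4], a relay may decode only certain bin indices, which are organized in a tree. Their main result [4, Theorem 3] is an achievable rate for these protocols. Other partial DF schemes appear in [5], [6], and a general coding theorem for acyclic networks in [7]. We know of no proof of the parity forwarding theorem other than the original one.

That proof decodes all relevant messages jointly. It enumerates the sets of messages that can be wrong together and counts, for each set, the combinations of values that agree with the tree. The count is delicate because bin indices are dependent. For example, two bin indices of the same rate as their parent do not have twice as many degrees of freedom.

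This paper keeps random binning and block Markov transmission, and removes the joint analysis in two steps. First, each *message*, rather than each relay, has its own delay, so that a receiver tests one codeword at a time against known side information. Second, a value is kept in a list if its codeword passes the test and its bin indices are in their lists. The probability that a wrong value is kept then factors over its children.

The statement of [4, Theorem 3] needs one correction. Its decoder conditions on the codewords beneath each message that it tests, but the listed hypotheses do not ensure that the receiver has these codewords. We prove the theorem, with unchanged rate constraints, for every protocol in which the receivers do have them. This includes all the protocols of [4, Sections III and V]. We also show that the unrestricted statement is false, and that for any other protocol the same formula holds with smaller superposition sets. All references to [4] are to its arXiv version.

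The ingredients have precedents. Intersecting a list with a bin goes back to [2], and window decoding to Carleial [8] and to [3]. The staggering of superposition layers is taken from sliding-window superposition coding [9]. The view of a codeword test as a filter, whose strength depends on the receiver, is that of Tuncel [10]; see also [11]. A recursion over subtrees is used in [12] for networks whose physical topology is a tree. The threshold test is Shannon's [13]. No coding theorem from these works is used.

Section II illustrates the decoder for one relay. Section III contains the complete proof. Section IV examines the consistency condition through examples, and Section V concludes the paper.

## II. Single-Relay DF: A List Decoding Approach

This section serves only as motivation. Suppose that the source sends a message of rate $R_0$ and that, one block later, the relay sends a bin index of rate $R_1$ for it. The destination first lists the bin indices whose codewords fit the second block. It then lists the source messages whose codewords fit the first block and whose bin indices are on the first list.

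The bin index of a wrong source message is listed either because it equals the true index or because it is a wrong index that fits. Hence, a wrong source message survives with probability roughly

$$2^{-nI(X_0;Y_2|X_1)}\left(2^{-nR_1}+2^{-nI(X_1;Y_2)}\right).$$

This gives the destination's condition $R_0<I(X_0;Y_2|X_1)+\min\{R_1,I(X_1;Y_2)\}$. In a general tree, there is one factor in parentheses for each child.

## III. Multirelay Parity Forwarding

Alphabets may be discrete or Euclidean. The channel is given by a probability mass function or a density, and the mutual informations below are finite. Logarithms are binary. A rate is achievable if it can be approached with vanishing average error probability.

### A. Mathematical Formulation

Number the messages $0,1,\dots,N$ so that node $k$ sends

$$\mathcal A_k=\{f_k,\dots,f_{k+1}-1\},\qquad 0=f_0<f_1<\dots<f_{K+1}=N+1 .$$

In the notation of [4], this is the order $m_{0n_0},\dots,m_{01},m_{1n_1},\dots,m_{11},\dots,m_{K1}$. Message $0$ is the source message.

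**Definition 1 (Protocol).** A protocol consists of the sets $\mathcal A_k$, a message tree, and decoding sets.

- The tree has vertices $0,\dots,N$ and root $0$. No child is sent by an earlier node than its parent. A message counts as its own descendant.
- For $1\le k\le K+1$, the decoding set $\mathcal D_k$ is a subset of $\{0,\dots,f_k-1\}$ in which no member descends from another. We have $\mathcal D_{K+1}=\{0\}$, and we put $\mathcal D_0=\{0\}$.
- The set $\mathcal K_k$ of all descendants of $\mathcal D_k$ contains $\mathcal A_k$, for $0\le k\le K$.

Thus $\mathcal K_k$ is the set of messages that node $k$ comes to know. Those sent by earlier nodes form the set

$$\mathcal T_k=\{v\in\mathcal K_k: v<f_k\},$$

which is a disjoint union of trees with roots $\mathcal D_k$.

**Definition 2 (Consistent Known Sets).** Each message $v$ is superposed on a *known set* $\mathcal C_v\subseteq\{v+1,\dots,N\}$. The known sets are *consistent* if, for every node $k$,

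$$v\in\mathcal K_k\quad\Longrightarrow\quad \mathcal C_v\subseteq\mathcal K_k. \tag{1}$$

The particular known sets used in [4] are discussed in Section IV-A.

Fix consistent known sets, rates $R_v\ge0$, and a distribution

$$\prod_{v=0}^N p(u_v\mid u_{\mathcal C_v}),\qquad X_k=U_{f_k}. \tag{2}$$

Write $c_k(v)=I(U_v;Y_k\mid U_{\mathcal C_v})$. For $\mathcal I\subseteq\mathcal T_k$, let $\mathcal I'$ consist of the members of $\mathcal T_k$ that descend from no member of $\mathcal I$. Let $\mathcal J_{\mathcal I}$ consist of the members of $\mathcal I$ with no proper ancestor in $\mathcal I$. The rate constraints of [4, Theorem 3] are

$$\sum_{d\in\mathcal D_k}R_d\le\sum_{v\in\mathcal I'}c_k(v)+\sum_{v\in\mathcal J_{\mathcal I}}R_v,\qquad \mathcal I\subseteq\mathcal T_k,\quad 1\le k\le K+1. \tag{3}$$

Only one of these inequalities is needed for each decoded message. It is selected by the usual recursion for a minimum cut in a tree. For $v\in\mathcal T_k$, define

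$$\mu_k(v)=c_k(v)+\sum_j\min\{R_j,\mu_k(j)\}. \tag{4}$$

Here and throughout this section, sums and products over $j$ run over the children of $v$ in $\mathcal T_k$.

**Lemma 1.** If (3) holds, then $R_d\le\mu_k(d)$ for all $d\in\mathcal D_k$ and $1\le k\le K+1$.

*Proof.* Unfold (4) from $d$, stopping at $j$ whenever the minimum equals $R_j$. Let $J$ be the set of stopping points, and take $\mathcal I=J\cup(\mathcal D_k\setminus\{d\})$. Then $\mathcal J_{\mathcal I}=\mathcal I$, and the unfolded expression is $\mu_k(d)=\sum_{v\in\mathcal I'}c_k(v)+\sum_{v\in J}R_v$. Cancel the rates of $\mathcal D_k\setminus\{d\}$ in (3). ∎

### B. Encoding

Fix $\epsilon>0$ and an integer $B$. Let $\sigma_v$ be the number of descendants of $v$. Message $v$ takes values in $\{1,\dots,M_v\}$, where

$$M_v=\left\lceil 2^{n(R_v-2\epsilon\sigma_v)}\right\rceil. \tag{5}$$

Choose functions $\phi_v$ such that $\phi_v(Z,u_{\mathcal C_v})$ has law $p(\cdot\mid u_{\mathcal C_v})$ when $Z$ is uniform on $[0,1]$. Such functions exist by inverse-transform sampling. They are applied to sequences symbol by symbol.

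The code is a random table. For each round $t\in\{1-N,\dots,B+N\}$, message $v$, and value $a\in\{1,\dots,M_v\}$, the table has an *entry* consisting of

- a seed $\mathbf z_v^t(a)$, uniform on $[0,1]^n$; and
- a bin index $h_j^t(a)$, uniform on $\{1,\dots,M_j\}$, for every child $j$ of $v$ in the message tree.

All these variables are independent.

The source values $w_0^1,\dots,w_0^B$ are the data, and $w_0^t=1$ in all other rounds. The remaining values are obtained by following the tree: $w_j^t=h_j^t(w_v^t)$ when $j$ is a child of $v$. The values $w_v^t$ and their entries are called *true*, and all others *false*.

There are $B+N$ blocks of length $n$. **Message $v$ of round $t$ is sent in block $t+v$.** That is, the codewords of block $b$ are

$$\mathbf u_v^b=\phi_v\!\left(\mathbf z_v^{b-v}(w_v^{b-v}),\ \mathbf u^b_{\mathcal C_v}\right),\qquad v=N,\dots,0, \tag{6}$$

and node $k$ is to transmit $\mathbf u^b_{f_k}$. By (1) and downward induction on $v$, the following holds.

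> $(*)$ Once node $k$ knows the values of $\mathcal K_k$ in all rounds up to $t$, it can compute $\mathbf u_v^b$ for every $v\in\mathcal K_k$ and every block $b\le t+v$.

Node $k\ge1$ will decode round $t$ at the end of block $t+f_k-1$. At the start of block $b$, it therefore has the rounds up to $b-f_k$, and by $(*)$ a relay can compute its input. In doing so, it uses its estimates in place of the true values. Rounds outside $1,\dots,B$ are known in advance.

### C. Decoding

Consider node $k$ and a round $t\in\{1,\dots,B\}$. For each $v\in\mathcal T_k$, the node has received its output $\mathbf y$ of block $t+v$, since $v<f_k$. It also has $\mathbf s=\mathbf u^{t+v}_{\mathcal C_v}$. This follows from $(*)$ applied to the rounds up to $t-1$, because the members of $\mathcal C_v$ lie in $\mathcal K_k$ and exceed $v$.

A value $a$ of message $v$ *passes* if its codeword $\mathbf u=\phi_v(\mathbf z_v^t(a),\mathbf s)$ satisfies

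$$\prod_{i=1}^n\frac{p(y_i\mid u_i,s_i)}{p(y_i\mid s_i)}\ge2^{n(c_k(v)-\epsilon)}, \tag{7}$$

where $p$ refers to the law of $(U_v,U_{\mathcal C_v},Y_k)$. Starting at the leaves of $\mathcal T_k$, the node forms the lists

$$\mathcal L_v=\{a:\ a\text{ passes, and } h_j^t(a)\in\mathcal L_j\text{ for every child } j\in\mathcal T_k\text{ of }v\}. \tag{8}$$

For $d\in\mathcal D_k$, its estimate is the smallest member of $\mathcal L_d$, or $1$ if the list is empty. It obtains the rest of $\mathcal K_k$ by following bin indices.

### D. Probability of Error

Consider the ideal system in which all transmissions, and all sequences $\mathbf s$, are computed from the true values. Represent the channel as a function of its inputs and independent noise, and give the actual and ideal systems the same noise. They coincide until the first wrong estimate. It therefore suffices to show, in the ideal system and for fixed $k$ and $t$, that with probability tending to one

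$$\mathcal L_d=\{w_d^t\}\quad\text{for all } d\in\mathcal D_k. \tag{9}$$

*1) True values.* The true values do not depend on the seeds, so the true seeds are independent and uniform. By (6), the symbols of each block are i.i.d. according to (2) and the channel law. By the law of large numbers, all $w_v^t$ with $v\in\mathcal T_k$ pass (7) with probability tending to one. When they do, (8) puts each of them in its list.

*2) False values.* Condition on the data, the true entries, and the noise. This fixes every $\mathbf y$ and $\mathbf s$. The true entries are located by reading only the data and other true entries, so the false entries remain independent with their original laws. Let $q_v$ be the largest conditional probability that a given false value of $v$ belongs to $\mathcal L_v$, with $q_v=0$ if there is no false value.

Let $a$ be a false value of $v$. Its codeword has independent symbols with laws $p(\cdot\mid s_i)$, so the left side of (7) has mean one. By Markov's inequality, $a$ passes with probability at most $2^{-n(c_k(v)-\epsilon)}$.

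For a child $j$, the index $h_j^t(a)$ is uniform and independent of $\mathcal L_j$, which depends only on entries in the subtree of $j$. It is the true value with probability $1/M_j$, and otherwise it is listed with probability at most $q_j$. The test of $a$ and the events for its different children involve disjoint sets of table variables. Hence,

$$q_v\le2^{-n(c_k(v)-\epsilon)}\prod_j\left(\frac1{M_j}+q_j\right). \tag{10}$$

This is (4) in exponential form. Induction from the leaves gives

$$q_v\le2^{\sigma_v-1}\,2^{-n(\mu_k(v)-(2\sigma_v-1)\epsilon)}. \tag{11}$$

Indeed, by (5) and the induction hypothesis, the factor for $j$ in (10) is at most $2^{\sigma_j}2^{-n(\min\{R_j,\mu_k(j)\}-2\sigma_j\epsilon)}$, and $\sum_j\sigma_j\le\sigma_v-1$.

For $d\in\mathcal D_k$, there are fewer than $2^{n(R_d-2\epsilon\sigma_d)}$ false values. By (11), the probability that any of them is listed is at most

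$$2^N\,2^{-n(\mu_k(d)-R_d+\epsilon)}. \tag{12}$$

We have arrived at the main result.

**Theorem 1 (Rate of Parity Forwarding).** Consider a memoryless network with $K$ relays and a protocol with consistent known sets. If (3) holds for some distribution (2) and some nonnegative rates $R_0,\dots,R_N$, then $R_0$ is achievable.

*Proof.* By Lemma 1, (12) is at most $2^{N-n\epsilon}$, which establishes (9). There are only $B(K+1)$ pairs $(k,t)$, so the error probability averaged over tables tends to zero as $n\to\infty$. For each $n$, some table does at least as well as the average. The rate is at least

$$\frac{B}{B+N}\bigl(R_0-2(N+1)\epsilon\bigr).$$

Let $B\to\infty$ and $\epsilon\to0$. ∎

## IV. Examples of Known Sets

This section relates condition (1) to the statement in [4]. It is not needed for the proof of Theorem 1.

### A. The Known Sets of Razaghi and Yu

In our numbering, the known sets of [4, Definition 4] are

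$$\mathcal C_v^\circ=\{j\in\mathcal K_l: j>v\},\qquad v\in\mathcal A_l .$$

With these sets, (2) and (3) are exactly the distribution and the constraints of [4, Theorem 3]. The decoder of [4] tests each $v\in\mathcal T_k$ given the codewords of $\mathcal C_v^\circ$, so it presupposes that node $k$ knows those messages. Consistency asks for nothing more.

**Proposition 1.** The following are equivalent.

1. The sets $\mathcal C_v^\circ$ are consistent.
2. $\mathcal C_v^\circ\subseteq\mathcal K_k$ for all $1\le k\le K+1$ and $v\in\mathcal T_k$.
3. Every $\mathcal K_k$ has the form $\{a_k,\dots,N\}$.

*Proof.* Clearly 3 implies 1, and 1 implies 2. Assume 2. We prove 3 by induction on $k$, noting that $\mathcal K_0$ contains every message. For $k\ge1$, the smallest member $a$ of $\mathcal K_k$ lies in $\mathcal T_k$, so it is sent by some node $l<k$. By the induction hypothesis for $\mathcal K_l$, we have $\mathcal C_a^\circ=\{a+1,\dots,N\}$. By 2, this set lies in $\mathcal K_k$. ∎

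Theorem 1 therefore gives [4, Theorem 3] whenever its receivers know the messages on which their tests are conditioned.

Condition 3 always holds for the chain tree $0\to1\to\dots\to N$. This covers Protocols A and B and the multihop, short-range, coupled-relay, and generalized DF examples of [4]. It also holds for the branching tree of the semideterministic example. There the order is $m_0,m_{12},m_{11},m_{21}$, the first relay knows every message, and the second knows the last two.

### B. Arbitrary Protocols

For any protocol, define

$$\mathcal C_v^*=\{j>v:\ j\in\mathcal K_k\text{ for every node } k\text{ with } v\in\mathcal K_k\}.$$

These sets are consistent, and they contain every other consistent choice. Considering the node that sends $v$ shows that $\mathcal C_v^*\subseteq\mathcal C_v^\circ$. Thus $\mathcal C^*=\mathcal C^\circ$ whenever $\mathcal C^\circ$ is consistent. With the sets $\mathcal C^*_v$, Theorem 1 applies to every tree and every choice of message sets and decoding sets, including those for which the sets $\mathcal K_k$ are not nested.

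### C. An Inconsistent Protocol

Let $K=2$. Take the tree with edges $0\to1\to2$ and $0\to3$, and let

$$\mathcal A_0=\{0,1\},\quad\mathcal A_1=\{2\},\quad\mathcal A_2=\{3\},\qquad\mathcal D_1=\{1\},\quad\mathcal D_2=\mathcal D_3=\{0\}.$$

Besides the properties in Definition 1, [4] requires that a node which decodes $m_{li}$ also know $m_{li'}$ for $i'<i$. This holds here. The known sets are

$$\mathcal C_0^\circ=\{1,2,3\},\qquad\mathcal C_1^\circ=\{2,3\},\qquad\mathcal C_2^\circ=\mathcal C_3^\circ=\emptyset .$$

The only violation of (1) is that relay 1 decodes message $1$ without knowing message $3$.

The source input is $X_0=(A,E)$, where $A$ is one bit and $E$ is two bits. The relay inputs are single bits. With $Z$ a fresh fair bit at each channel use, the outputs are

$$Y_1=\begin{cases}(A,Z),&X_2=0,\\(Z,A),&X_2=1,\end{cases}\qquad Y_2=E,\qquad Y_3=(X_1,X_2).$$

**Proposition 2.** For this network and protocol, the constraints (3) with the known sets $\mathcal C^\circ_v$ allow $R_0=2$. The capacity is at most $\frac12\log12<1.8$.

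*Proof.* Let $A,E,X_1,X_2$ be independent and uniform, let $U_1=A$, and take $(R_0,R_1,R_2,R_3)=(2,1,1,1)$. Then

$$c_1(1)=1,\qquad c_2(0)=2,\qquad c_3(2)=c_3(3)=1 .$$

The first two values give (3) at the relays. At the destination, (3) is trivial if $0\in\mathcal I$. Otherwise, each of the two branches of the tree contributes at least $1$ to its right side.

For the upper bound, consider any code of length $n$ with $M$ messages. We may assume that it is deterministic. A message $m$ determines $A^n$ and $E^n$, and hence also the input $x(m)\in\{0,1\}^n$ of relay 2. Given $m$, the sequence $Y_1^n$ is uniform on a subcube $Q_m\subseteq\{0,1\}^{2n}$ of size $2^n$, in which $x(m)$ selects the fixed coordinate of each pair. Therefore

$$|Q_m\cap Q_{m'}|\le2^{\,n-\Delta(x(m),x(m'))},$$

where $\Delta$ is the Hamming distance. Relay 1 sends a function $g(Y_1^n)\in\{0,1\}^n$.

For $r\in\{0,1\}^n$, let $G_r$ be the set of messages $m$ such that the destination outputs $m$ on receiving $(r,x(m))$. Let $F_r(y)$ be the number of $m\in G_r$ with $y\in Q_m$. Distinct members of $G_r$ have distinct sequences $x(m)$, so

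$$\sum_yF_r(y)^2=\sum_{m,m'\in G_r}|Q_m\cap Q_{m'}|\le\sum_{x,x'\in\{0,1\}^n}2^{\,n-\Delta(x,x')}=6^n .$$

By the Cauchy–Schwarz inequality, the probability of correct decoding is

$$\frac1{M2^n}\sum_yF_{g(y)}(y)\le\frac1{M2^n}\Bigl(4^n\sum_r\sum_yF_r(y)^2\Bigr)^{1/2}\le\frac{12^{n/2}}M .$$

This tends to zero at every rate above $\frac12\log12$. ∎

Thus no coding scheme can establish [4, Theorem 3] under its listed hypotheses alone.

## V. Conclusions

When each message has its own delay, parity forwarding can be decoded by single-codeword tests and one pass through the message tree. The error probability obeys the product recursion (10), whose exponent is the minimum-cut recursion (4). This proves the rate of Razaghi and Yu for consistent known sets, a condition that their decoder presupposes and that cannot be dropped. For any other protocol, the same formula holds with the known sets $\mathcal C_v^*$.
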